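# A Half-Space Proof of Clarke Stationarity for a Derivative-Free Conjugate Subgradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei, Babaie-Kafaki, and Aminifard recently proved that the accumulation points of their derivative-free conjugate subgradient method are Clarke stationary. We derive this theorem in a few lines from the definitions. Near a nonstationary point, all gradients lie in one closed half-space that misses the origin. The nearby Goldstein subdifferentials lie in the same half-space, so the stopping test cannot be passed there with small tolerances. The argument uses no semicontinuity theorem, no Carathéodory representation, and no compactness. We also give short proofs of the two finite-termination theorems for the method, under their original hypotheses.

**Keywords.** Nonsmooth optimization, discrete gradient, Goldstein subdifferential, Clarke stationarity, global convergence.

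*AMS Subject Classification: 90C56, 49J52, 65K05.*

## 1 Introduction

Many optimization models have nonsmooth objectives that can be accessed only through function values. An algorithm for such a model cannot test exact stationarity. It can collect approximate subgradients in a small ball and test whether some convex combination of them is short. The convergence analysis must then show that this test recovers stationarity as the radius and the tolerances vanish.

Kimiaei, Babaie-Kafaki, and Aminifard [6] proposed a method of this kind, called `DG-Clarke`. It combines discrete gradients [2] and a matrix conjugate subgradient direction with the descent framework of Maleknia and Soleimani-damaneh [7]. Their main result [6, Theorem 4] states that, when the sampled models are consistent, every accumulation point is Clarke stationary.

The underlying principle, that limits of increasingly accurate Goldstein stationary points are Clarke stationary, is well known; see [5] and [4, Section 2]. The proofs we know fall into two classes:

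- Proofs of the first class use **semicontinuity of the subdifferential**. In [6], a Goldstein subgradient is approximated by a convex combination of $n+1$ Clarke subgradients, using Carathéodory's theorem. Convergent subsequences of the subgradients and weights are extracted, and the closed graph of $\partial f$ is invoked. The shorter argument in [7, Theorem 5.1] quotes upper semicontinuity for this step. Zhang et al. [10, Appendix B] explain how upper semicontinuity of $\partial f$ passes to the Goldstein subdifferential.

- Proofs of the second class use **semicontinuity of the directional derivative**. Mankau and Schuricht [8] identify the support function of the subdifferential on a set (Proposition 2.3). They prove its upper semicontinuity under Hausdorff convergence, using that of Clarke's directional derivative (Proposition 2.6). They deduce that, near a nonstationary point, Goldstein subgradients stay away from zero and share a descent direction (Propositions 2.14 and 2.16).

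The second approach is the closest to ours, and the use of a common descent direction is not new. Arguing directly from the definition of Clarke's directional derivative is also customary in direct search [1].

### 1.1 Our Contribution

Our observation is that the semicontinuity step can be left out. Clarke's directional derivative is an upper limit over base points, so a strict bound on it is already an inequality on a whole neighborhood. That inequality can be compared with the stopping test at a single iteration. The contributions are as follows:

- We prove [6, Theorem 4] at full strength, without any auxiliary lemma or quoted property of the subdifferential (Theorem 3).
- We show that the same half-space gives convergence under the approximation assumption (A2) of [6], without the consistency inclusion, when the discretization parameters vanish (Corollary 1).
- We reprove the termination results [6, Theorems 2 and 3] without their preparatory lemmas (Theorems 1 and 2). These two proofs condense the arguments of [6, 7], whose line search goes back to Mifflin [9].

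### 1.2 Organization of the Study

Section 2 fixes the definitions and assumptions. Sections 3 and 4 treat the line search and the inner loop. Section 5 proves the main theorem; that proof can be read directly after Section 2.2. Section 6 gives the conclusions.

## 2 Preliminaries

We use the definitions and the assumption labels of [6].

### 2.1 Problem Formulation

The problem is to minimize a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$. The norm is Euclidean, and $B(x,r)$ and $\overline B(x,r)$ denote open and closed balls. The set of points where $f$ is differentiable is $D_f$.

### 2.2 Stationarity Concepts

**Clarke stationarity.** A point $x$ is Clarke stationary if

$$
f^\circ(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}\ \ge\ 0
\qquad\text{for all } d\in\mathbb R^n. \tag{2.1}
$$

**Subdifferentials.** The Clarke and Goldstein subdifferentials are

$$
\partial f(x):=\operatorname{conv}\Big\{\lim_{j\to\infty}\nabla f(y_j)\ :\ y_j\in D_f,\ y_j\to x\Big\}, \tag{2.2}
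$$

$$
\partial_\varepsilon f(x):=\operatorname{cl}\operatorname{conv}\bigcup_{y\in\overline B(x,\varepsilon)}\partial f(y). \tag{2.3}
$$

Condition (2.1) is equivalent to $0\in\partial f(x)$ [3, Chapter 2], and [6] uses the two forms interchangeably. Remark 2 shows that our argument does not depend on this equivalence.

### 2.3 Discrete Gradients and Standing Assumptions

A discrete gradient at $y$ is a vector computed from values of $f$ by finite differences with a parameter $\lambda>0$; see [2] or [6, Section 2.4]. Its formula plays no role below. We write $V(y,\lambda)$ for the closed convex hull of all discrete gradients at $y$ with parameter $\lambda$.

Each result specifies which of the following assumptions it uses.

**(A1)** $f$ is locally Lipschitz.

**(A2)** Given $x\in\mathbb R^n$ and $\sigma>0$, there are $s,\lambda_0>0$ such that

$$
V(y,\lambda)\subset\Big(\bigcup_{z\in\overline B(x,\sigma)}\partial f(z)\Big)+\overline B(0,\sigma)
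\qquad\text{for } y\in B(x,s),\ 0<\lambda<\lambda_0 .
$$

**(A3)** The set $\mathcal L(x_0):=\{x: f(x)\le f(x_0)\}$ is bounded.

**(A4)** If $z\in\mathbb R^n$, $d\ne0$, $h_i\downarrow0$, and $g_i$ is a discrete gradient generated at $z+h_id$, then

$$
\limsup_{i\to\infty} g_i^\top d\ \ge\ \liminf_{i\to\infty}\frac{f(z+h_id)-f(z)}{h_i}.
$$

## 3 The Two-Point Line Search

The line search receives a point $x$, a unit direction $d$, and a base vector $\hat v$ with $q:=\hat v^\top d<0$. Its parameters are a positive integer $p$ and numbers

$$
0<\mu_1<\mu_2<1,\qquad 0<\zeta<\tfrac12,\qquad 0<\underline t<t_0<\varepsilon<1 .
$$

Sufficient decrease at the step $t$ means $\varphi(t)\le0$, where

$$
\varphi(t):=f(x+td)-f(x)-\mu_1tq .
$$

**Algorithm 1** (`DG-TPLiS` [6]). Set $[l_0,u_0]:=[0,\varepsilon]$. For $i=0,1,\dots$:

1. Compute a discrete gradient $g_i$ at $x+t_id$. Let $[l_{i+1},u_{i+1}]$ be $[t_i,u_i]$ if $\varphi(t_i)\le0$, and $[l_i,t_i]$ otherwise.
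2. Put $\bar t_i:=t_0^{i/p}$. If $\varphi(\bar t_i)\le0$ and $\bar t_i\ge\underline t$, return the *serious step* $x+\bar t_id$.
3. If $g_i^\top d\ge\mu_2q$, return the *enrichment vector* $g_i$.
4. With $\Delta:=u_{i+1}-l_{i+1}$, let $t_{i+1}$ be the geometric mean of $l_{i+1}+\zeta\Delta$ and $u_{i+1}-\zeta\Delta$.

**Theorem 1 (Termination of the line search).** *Under (A1) and (A4), Algorithm 1 stops after finitely many iterations.*

*Proof.* Suppose it does not. Since $\bar t_p=t_0>\underline t$, the failure of Step 2 at $i=p$ gives $\varphi(t_0)>0$. As $\varphi(0)=0$, Step 1 then maintains

$$
\varphi(l_i)\le0<\varphi(u_i)\qquad(i\ge1).
$$

These intervals are nested, and by Step 4 each is at most $1-\zeta$ times as long as the previous one. Their endpoints therefore have a common limit $t^*$. Continuity gives $\varphi(t^*)\le0$, so $u_i>t^*$ for all $i\ge1$.

Since $u_i\to t^*$, the upper endpoint is replaced by $t_i$ for infinitely many $i$. Along these indices, $h_i:=t_i-t^*\downarrow0$ and $\varphi(t_i)>\varphi(t^*)$. With $z:=x+t^*d$, the last inequality reads

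$$
\frac{f(z+h_id)-f(z)}{h_i}>\mu_1q .
$$

By (A4), $\limsup g_i^\top d\ge\mu_1q>\mu_2q$ along these indices. Hence Step 3 succeeds for some $i$, a contradiction. $\square$

## 4 Reaching an Approximate Goldstein Stationary Point

The inner loop keeps $\varepsilon$, $\underline t$, $\mu_1$, $\mu_2$, and a tolerance $\delta>0$ fixed. We denote its iterates by $x^k$.

**Algorithm 2** (`DG-MatCSG` [6]). Compute a discrete gradient $\hat v_0$ at $x^0$ and set $\mathcal V_0:=\{\hat v_0\}$. For $k=0,1,\dots$:

1. Let $v_k$ be the shortest vector in $\operatorname{conv}\mathcal V_k$. If $\|v_k\|\le\delta$, return $x^k$ and its model $\mathcal V(x^k):=\mathcal V_k$.
2. If $k=0$ or the previous iteration was serious, compute a new unit direction $d_k$. Otherwise keep $d_k:=d_{k-1}$.
3. Run Algorithm 1 with $(x^k,d_k,\hat v_k)$.
4. If it returns a serious step, call that point $x^{k+1}$, compute a discrete gradient $\hat v_{k+1}$ there, and set $\mathcal V_{k+1}:=\{\hat v_{k+1}\}$.
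5. If it returns an enrichment vector, call it $\hat v_{k+1}$, and set $x^{k+1}:=x^k$ and $\mathcal V_{k+1}:=\mathcal V_k\cup\{\hat v_{k+1}\}$.

In [6], the new direction comes from a matrix conjugate subgradient formula followed by an angle correction. The analysis uses only the bounded angle condition

$$
\hat v_k^\top d_k\le-\varrho\|\hat v_k\|, \tag{4.1}
$$

with a fixed $\varrho\in(0,1)$. As in [6, Theorem 3], this condition is a hypothesis. It is not automatic when a direction is reused.

**Theorem 2 (Termination of the inner loop).** *Assume (A1) and (A3), let $x^0\in\mathcal L(x_0)$, and suppose that every line search returns. Let (4.1) hold at every serious iteration and along any infinite string of consecutive enrichment iterations. Then Algorithm 2 stops after finitely many iterations, at a point of $\mathcal L(x_0)$.*

*Proof.* Put $a_k:=-\hat v_k^\top d_k$. If iteration $k$ does not stop and satisfies (4.1), then

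$$
a_k\ge\varrho\|\hat v_k\|\ge\varrho\|v_k\|>\varrho\delta. \tag{4.2}
$$

A serious iteration thus lowers $f$ by at least $\mu_1\underline t\varrho\delta$, and an enrichment iteration does not move the point. The iterates stay in the compact set $\mathcal L(x_0)$, where $f$ is bounded below, so only finitely many iterations are serious.

An infinite run would therefore end in a string of enrichment iterations with a fixed direction. Along it, Step 3 of Algorithm 1 gives $a_{k+1}\le\mu_2a_k$. Since $\mu_2<1$, this eventually violates (4.2). $\square$

## 5 Convergence to Clarke Stationary Points

The outer loop solves a sequence of inner problems with vanishing tolerances. As in [6], we analyze it without its practical stopping rule.

**Algorithm 3** (`DG-Clarke` [6]). Choose $x_0$ and positive sequences $\delta_\nu\downarrow0$ and $\varepsilon_\nu\downarrow0$ with $\varepsilon_0<1$. For $\nu=0,1,\dots$, run Algorithm 2 from $x_\nu$ with $(\varepsilon,\delta)=(\varepsilon_\nu,\delta_\nu)$, and call its output $x_{\nu+1}$.

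Each output satisfies

$$
\min\{\|v\|: v\in\operatorname{conv}\mathcal V(x_{\nu+1})\}\le\delta_\nu. \tag{5.1}
$$

The consistency hypothesis of [6, Theorem 4] is

$$
\operatorname{conv}\mathcal V(x_{\nu+1})\subset\partial_{\varepsilon_\nu}f(x_{\nu+1})+\overline B(0,\bar\delta_\nu),
\qquad\bar\delta_\nu\to0. \tag{5.2}
$$

We now prove the main theorem.

**Theorem 3 (Stationarity of accumulation points).** *Assume (A1). Let the points $x_\nu$ and the nonempty finite sets $\mathcal V(x_{\nu+1})$ satisfy (5.1) and (5.2), with $\delta_\nu\to0$ and $\varepsilon_\nu\to0$. Then every accumulation point $x^*$ of $\{x_{\nu+1}\}$, or equivalently of $\{x_\nu\}$, is Clarke stationary.*

*Proof.* Otherwise $f^\circ(x^*;d)<-c$ for some unit vector $d$ and some $c>0$. By the definition of the upper limit, there is $r>0$ such that

$$
\frac{f(y+td)-f(y)}{t}\le-c\qquad\text{for } y\in B(x^*,r),\ 0<t<r .
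$$

Letting $t\downarrow0$ gives

$$
\nabla f(y)\in H:=\{g: g^\top d\le-c\}\qquad\text{for } y\in D_f\cap B(x^*,r). \tag{5.3}
$$

The ball is open, and $H$ is closed and convex. Definitions (2.2) and (2.3) therefore give

$$
\partial_\varepsilon f(x)\subset H\qquad\text{whenever } \|x-x^*\|+\varepsilon<r. \tag{5.4}
$$

Choose one index $\nu$ with $\|x_{\nu+1}-x^*\|+\varepsilon_\nu<r$ and $\delta_\nu+\bar\delta_\nu<c$. By (5.1) and (5.2), the set $\partial_{\varepsilon_\nu}f(x_{\nu+1})$ contains a vector $w$ with $\|w\|<c$. By (5.4), $\|w\|\ge-w^\top d\ge c$, a contradiction. $\square$

**Remark 1 (The original hypotheses).** Theorem 4 of [6] also assumes (A2), (A3), and $x_\nu\in\mathcal L(x_0)$, so it is a special case of Theorem 3. The last two assumptions serve only to ensure that accumulation points exist.

**Remark 2 (The form $0\in\partial f(x^*)$).** To reach this form without using its equivalence with (2.1), only the choice of $d$ has to change. Suppose that $0\notin\partial f(x^*)$. Let $\bar g$ be the shortest vector of this nonempty compact convex set, and put $d:=-\bar g/\|\bar g\|$ and $c:=\|\bar g\|/2$. Then $g^\top d\le-2c$ for all $g\in\partial f(x^*)$.

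If (5.3) failed for every $r>0$, there would be gradients outside $H$ at points tending to $x^*$. They are bounded by (A1), so they would have a cluster point $g\in\partial f(x^*)$ with $g^\top d\ge-c$, which is impossible. Hence (5.3) holds for some $r$, and the proof continues unchanged.

We finally combine the three theorems. Alternative (ii) below is the type of hypothesis used for the discrete gradient method of [2].

**Corollary 1 (Convergence of the complete method).** *Assume (A1), (A3), and (A4), and let (4.1) hold at every call of the line search. Then Algorithm 3 generates an infinite sequence in $\mathcal L(x_0)$, and this sequence has accumulation points. All of them are Clarke stationary if either*

*(i) the inclusion (5.2) holds, or*

*(ii) (A2) holds and the discretization parameters used in stage $\nu$ are at most $\bar\lambda_\nu$, where $\bar\lambda_\nu\to0$.*

*Proof.* By (4.2), every line search is called with $q<0$. Theorems 1 and 2 then show inductively that each stage ends at a point of the compact set $\mathcal L(x_0)$. Case (i) is Theorem 3.

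In case (ii), suppose that an accumulation point $x^*$ is not stationary. Take $d,c,r$ as in (5.4), whose derivation did not use (5.2). Apply (A2) at $x^*$ with $\sigma:=\frac12\min\{r,c\}$. Since $\partial_\sigma f(x^*)\subset H$, we obtain

$$
g^\top d\le-c+\sigma\le-c/2\qquad\text{for } g\in V(y,\lambda),\ y\in B(x^*,s),\ 0<\lambda<\lambda_0 .
$$

Choose $\nu$ with $\|x_{\nu+1}-x^*\|+\varepsilon_\nu<s$, $\bar\lambda_\nu<\lambda_0$, and $\delta_\nu<c/2$. Every element of $\mathcal V(x_{\nu+1})$ was computed at a point within distance $\varepsilon_\nu$ of $x_{\nu+1}$. Thus $v^\top d\le-c/2$ for all $v\in\operatorname{conv}\mathcal V(x_{\nu+1})$, contradicting (5.1). $\square$

## 6 Conclusions

The main convergence theorem for `DG-Clarke` follows from one linear inequality. At a nonstationary point, the definition of the Clarke directional derivative gives this inequality for all nearby gradients. Limits and convex combinations preserve it, and it rules out the stopping test once the tolerances are small.

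The proof of Theorem 3 does not use the direction formula or the line search, so it applies to any method that satisfies (5.1) and (5.2). The angle condition for reused directions enters only in the termination analysis, where it remains an assumption, as in [6].
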